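# THE PRICE OF EXACT INFLUENCE: A SHARP THRESHOLD FOR WINDOWED DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order-RFT draws a window of $s$ prompts and trains on $q$ of them, using scores that approximate each prompt's leave-one-out influence on the window. We determine what could be gained by knowing this influence exactly. For smooth objectives with bounded sampled directions, we study the worst-case gradient norm that persists under SGD with an arbitrarily small constant step. The ratio $q/s$ is fixed, $s$ is large and even, and the pool has at least $2s$ prompts. Exact top-$q$ selection leaves a gradient norm of $\Theta(s^{-1/4})$ unless $q=s/2$, where it leaves $\widetilde\Theta(s^{-1/2})$. More generally, consider selectors that collect a fixed fraction $\varphi>0$ of the available influence gain in every window. The best attainable order is $s^{-1/4}$ when $\varphi>\min(q,s-q)/\max(q,s-q)$. Otherwise it is $s^{-1/2}$ up to logarithms, and a median split attains it in every dimension. The $s^{-1/4}$ lower bound allows the selector to know the whole instance, and it holds for a two-parameter GRPO problem with a sufficiently large constant group size. Consequently, for $q\ne s/2$, reducing Order-RFT's normalized pairwise influence error to a small multiple of $s^{-1/2}$ forces top-$q$ selection by those scores to stall on some instance.

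## 1 INTRODUCTION

Online data selection draws more candidates than an update can use and retains the most promising ones. Ordered SGD and OrderDP rank a random window by loss (Kawaguchi & Lu, 2020; Jin et al., 2026), while GREATS and GradAlign use alignment with a validation gradient (Wang et al., 2024; Yang et al., 2026). DIEM values a prompt by its marginal contribution to the current batch (Tan et al., 2026). Order-RFT (Anonymous, 2026) adopts this batch-level influence as the target for a top-$q$ rule. Its Proposition 3.3 bounds the error of a historical estimator of that target, and it leaves convergence on the uniform pool unresolved.

A natural way to strengthen Order-RFT is to estimate the target more accurately. We ask how far this can go, and grant the selector exact influences at no cost.

Existing theory does not settle the question. Analyses of biased SGD and loss-based client selection express the limiting error through an assumed bias or selection skew (Ajalloeian & Stich, 2020; Cho et al., 2022). Fan et al. (2026) compute the one-step gain of top-$q$ selection for Gaussian utilities, and use it to derive an oversampling ratio of two. Chen et al. (2026) show that in-sample gradient matching favors noisy examples through self-influence, an effect that also drives our $s^{-1/2}$ lower bound. For sign and clipping methods, asymmetric noise is known to cause bias and symmetric noise to help (Karimireddy et al., 2019; Chen et al., 2020; Koloskova et al., 2023). We borrow that viewpoint. However, we know of no earlier result giving the limiting error of influence-based selection as a function of the window size.

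Call the worst-case persistent gradient norm of a selector its *floor*. Under bounded directions and smoothness, with $q/s$ fixed, we establish three facts.

❶ *Keeping half is exceptional.* Exact top-$q$ selection has floor $\Theta(s^{-1/4})$ at every ratio except $1/2$, where its floor is $\widetilde\Theta(s^{-1/2})$. Guaranteeing gradient norm $\epsilon$ therefore requires windows of order $\epsilon^{-4}$ in the first case and about $\epsilon^{-2}$ in the second.

❷ *The obstruction begins at a sharp fraction of the gain.* At Order-RFT's ratio $q/s=1/4$, a selector can collect one third of the available influence gain in every window and have floor $\widetilde O(s^{-1/2})$. Any larger fixed fraction forces floor $\Omega(s^{-1/4})$, whatever memory, age bonus or side information is used.

❸ *Accuracy beyond the finite-population term is harmful.* Order-RFT's pairwise error bound contains a term of normalized order $s^{-1/2}$. An oracle score with error of this order has floor zero. For $q\ne s/2$, every score whose error is a sufficiently small multiple of $s^{-1/2}$ has floor $\Omega(s^{-1/4})$ under top-$q$ selection.

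These results concern the target that Order-RFT estimates. We do not claim that its implemented cached scores are accurate enough to fall under our lower bounds.

## 2 PRELIMINARIES

**Pool and window.** Prompt $i\in\{1,\dots,n\}$ has an objective $j_i$, and the goal is to maximize $J=n^{-1}\sum_i j_i$. Throughout, $s$ is even, $1\le q<s$, $n\ge2s$ and $\rho=q/s$. Let $\mathcal F_{t-1}$ be the history before step $t$. Given this history, the window $\mathcal B$ is a uniform $s$-subset of the pool. Independently of the window, each prompt has a possibly hypothetical sampled direction $d_i$ with conditional mean $h_i=\nabla j_i(\theta_t)$. Bars denote window averages, and

$$\mu=\nabla J(\theta_t),\qquad \xi=\bar h-\mu .$$

We omit the step index when it is clear.

**Leave-one-out influence.** Let $J_t$ be a window surrogate with $\nabla J_t(\theta_t)=\bar h$. It may be the window average of the $j_i$, or the expected GRPO surrogate used by Order-RFT. For a constant step size $\eta$, that paper's target is

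$$\mathcal I_t(i)=J_t(\theta_t+\eta\bar d)-J_t\Big(\theta_t+\frac{\eta}{s-1}\sum_{l\in\mathcal B\setminus\{i\}}d_l\Big).$$

We use the normalized influence $u_i=(s-1)\mathcal I_t(i)/\eta$.

**Selectors.** A selector chooses a $q$-subset $\mathcal Q\subset\mathcal B$, and the update is

$$\theta_{t+1}=\theta_t+\frac\eta q\sum_{i\in\mathcal Q}d_i .$$

The choice may be random and may depend on the instance, the history, the window and all sampled directions. Write $\nu_i$ for the probability of selecting $i$ given this information.

## 3 MAIN RESULTS

We first state the threshold, then the lower bounds, and finally a selector that matches them.

### 3.1 Influence Gain and the Gradient Floor

**Assumption 3.1** (Bounded directions)**.** Every sampled direction satisfies $\|d_i\|\le1$.

**Assumption 3.2** (Smoothness)**.** Each $j_i$ has an $L$-Lipschitz gradient, and $J$ is bounded above. The gradient of $J_t$ is $L$-Lipschitz within distance $\eta$ of $\theta_t$.

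**Problem Definition.** For $v\in\mathbb R^{\mathcal B}$, define the gain over uniform selection and its maximum by

$$\Gamma_\nu(v)=\frac1q\sum_{i\in\mathcal B}\nu_iv_i-\bar v,\qquad \Gamma^*(v)=\max_\nu\Gamma_\nu(v).$$

Top-$q$ selection attains the maximum. A selector is *$\varphi$-faithful* if $\Gamma_\nu(u)\ge\varphi\Gamma^*(u)$ in every window. Its *floor* is

$$\sup_{\text{instances}}\ \limsup_{\eta\downarrow0}\ \limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\Big)^{1/2}.$$

The supremum ranges over all dimensions, pool sizes $n\ge2s$, initial points and instances satisfying the two assumptions. Uniform selection has floor zero. Put

$$\varphi_*=\frac{\min(\rho,1-\rho)}{\max(\rho,1-\rho)},\qquad b=\frac{\min(\rho,1-\rho)}{\rho}.$$

**Theorem 3.3** (Sharp threshold)**.** *Fix a rational $\rho\in(0,1)$ and $\varphi\in(0,1]$. Let $F_s(\varphi)$ be the infimum of the floors of $\varphi$-faithful selectors. There are $c=c(\rho,\varphi)>0$ and an absolute constant $C$ such that, for all large even $s$ with $\rho s$ an integer,*

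$$
\begin{aligned}
c\,s^{-1/4}\le F_s(\varphi)&\le\sqrt2\,s^{-1/4} &&\text{if }\varphi>\varphi_*,\\
c\,s^{-1/2}\le F_s(\varphi)&\le C\,s^{-1/2}\log^{3/2}s &&\text{if }\varphi\le\varphi_*.
\end{aligned}
$$

*The floor of exact top-$q$ selection obeys the first line if $\rho\ne1/2$ and the second if $\rho=1/2$.*

### 3.2 What Faithful Selection Costs

The main lower bound tolerates a small average failure of faithfulness. Define the shortfall $e_t=(\varphi\Gamma^*(u)-\Gamma_\nu(u))_+$.

**Theorem 3.4** (Above the threshold)**.** *Fix $\rho$ and $\varphi\in(\varphi_*,1]$. There is $c>0$ such that, for all large $s$ and every $n\ge2s$, some instance on $\mathbb R^2$ with $|j_i|,L\le1/c$ has the following property. For every initial point, every $\eta\le c/\sqrt s$, and every selector with $\mathbb Ee_t\le c/\sqrt s$ for all large $t$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\ge\frac c{\sqrt s}.$$

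*The directions can be deterministic. Alternatively, they can be on-policy GRPO directions with binary rewards, two responses per prompt, no KL penalty, and a sufficiently large group size independent of $s$. In that case $j_i$ is the potential of the expected GRPO direction, and the constants may also depend on the stabilization and clipping parameters.*

**Toy example.** Let $\rho=1/4$. In one coordinate, a quarter of the prompts have gradient $3/4$ and the rest have gradient $-1/4$. The pool mean is zero, so the sign of the window mean is nearly a fair coin. When it is positive, a $\varphi$-faithful selector must move by about $3\varphi/4$ or more. When it is negative, no selector can move back by more than $1/4$. The net drift is therefore at least about $(3\varphi-1)/8$, which is positive for $\varphi>1/3$.

The proof couples this drift to a second coordinate, where it opposes a true gradient of size $\epsilon$. That gradient changes the influences by $O(\epsilon^2)$, while window noise changes them by order $s^{-1/2}$. The drift therefore persists up to $\epsilon\asymp s^{-1/4}$.

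**Corollary 3.5** (Limit of useful estimation)**.** *Fix $\rho\ne1/2$. There is $c>0$ such that the following holds for all large $s$. Suppose that, on every instance, for all small $\eta$ and all large $t$, scores $\hat u$ satisfy*

$$\mathbb E\big|(\hat u_z-\hat u_{z'})-(u_z-u_{z'})\big|\le c/\sqrt s \tag{1}$$

*for a uniform pair of distinct prompts in the window. Then top-$q$ selection by $\hat u$ has floor at least $c\,s^{-1/4}$. In contrast, the score $\hat u_i=\langle\mu,d_i\rangle$ has pairwise error at most $2/\sqrt s+4L\eta$, and top-$q$ selection by it has floor zero.*

Up to the factor $\eta/(s-1)$, the left side of (1) is the quantity bounded in equation (13) of Order-RFT. Thus the finite-population term of that bound has the smallest order compatible with a zero floor.

**Proposition 3.6** (Every positive fraction has a cost)**.** *Fix $\rho$ and $\varphi>0$. Every $\varphi$-faithful selector has floor at least $c(\rho,\varphi)s^{-1/2}$. This holds already for bounded objectives and deterministic directions in dimension $O(s)$.*

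### 3.3 What the Median Can Guarantee

**Algorithm 1** Median selection

1. Rank the window by $u$. Set $\sigma_i=1$ on the upper half and $\sigma_i=-1$ on the lower half, breaking ties arbitrarily.
2. If $q\le s/2$, select $q$ prompts uniformly from the upper half.
3. Otherwise, select the upper half and $q-s/2$ uniform prompts from the lower half.

In both cases $\nu_i=\rho(1+b\sigma_i)$. For $q=s/2$, this is exact top-$q$ selection.

**Theorem 3.7** (Upper bounds)**.** *Under Assumptions 3.1 and 3.2,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{\sup J-J(\theta_1)}{\eta T}+5L\eta+R_s \tag{2}$$

*holds with $R_s=2/\sqrt s$ for every selector with $\Gamma_\nu(u)\ge0$. Median selection is $\varphi_*$-faithful and satisfies (2) with $R_s=C\log^3s/s$, where $C$ is absolute.*

The gain of the median rule is unchanged when all scores change sign. By convexity, exactly symmetric window noise would therefore do no harm. The main work is to show that the asymmetry of a finite window costs only $O(\log^3s/s)$. This bound needs no condition on dimension or covariance, and it accounts for the use of the same window as both candidate set and reference.

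Appendix A proves the lower bounds. Appendix B proves the symmetry estimate, and Appendix C completes the remaining proofs.

## 4 CONCLUSION

Near a stationary point, influence on a random window can mainly reflect that window's sampling noise. A selector can collect a fraction $\varphi_*$ of the influence gain while cancelling the leading effect of this noise, and no larger fixed fraction permits the same guarantee. The results are worst-case and asymptotic in $s$, so they do not predict the size of the effect in a particular training run. Median selection uses exact influences and does not itself save rollouts. A factor $\log^{3/2}s$ remains between our bounds for $\varphi\le\varphi_*$.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. The appendices contain all proofs and state the standard inequalities they use.

## A PROOF OF THE LOWER BOUNDS

### A.1 Linearization and a trapping lemma

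The two points defining $\mathcal I_t(i)$ lie within distance $\eta$ of $\theta_t$ and differ by $\eta(d_i-\bar d)/(s-1)$. Integrating $\nabla J_t$ between them gives

$$|u_i-\langle\bar h,d_i-\bar d\rangle|\le2L\eta. \tag{3}$$

Also,

$$\Gamma_\nu(v)=\frac1s\sum_{i\in\mathcal B}(\nu_i/\rho-1)v_i. \tag{4}$$

Hence $\Gamma_\nu$ and $\Gamma^*$ ignore common offsets, are positively homogeneous, and are $\rho^{-1}$-Lipschitz in the norm $\|v\|_{\mathcal B}=s^{-1}\sum_{i\in\mathcal B}|v_i|$.

We describe the examples with $\|d_i\|\le4$, so the right side of (3) becomes $O(L\eta)$. Multiplying objectives, surrogates and directions by a constant $\gamma\le1/4$, and dividing $\eta$ by $\gamma$, restores Assumption 3.1. This leaves the iterates unchanged and multiplies $u$ by $\gamma^2$, so it affects only constants.

**Lemma A.1** (Selection bias traps the iterate)**.** *Let $0<\kappa\le1$, $K=4/\kappa$, $K\epsilon\le1/2$ and $\eta\le\epsilon/2$. Suppose $J=\epsilon\sin y$ for one coordinate $y$ of $\theta$. Suppose the $y$-component of $d_i$ is*

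$$\epsilon(\zeta_i\cos y-Kv_i\sin y),\qquad 0\le\zeta_i\le2,\quad |v_i|\le2.$$

*Write $v_{\mathcal Q}=q^{-1}\sum_{i\in\mathcal Q}v_i$. Assume $\mathbb E[v_{\mathcal Q}\mid\mathcal F_{t-1}]\ge\kappa-\Delta_t$, where $\Delta_t\ge0$ and $\mathbb E\Delta_t\le\kappa/4$ for all large $t$. Then*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\ge\epsilon^2/4.$$

*Proof.* Each step changes $y$ by at most $4K\epsilon\eta\le2\eta$. Since $|\zeta_i\sin y\cos y|\le1$, Taylor's theorem gives

$$\cos y_{t+1}-\cos y_t\ge\eta\epsilon\,(Kv_{\mathcal Q}\sin^2y_t-1)-2\eta^2.$$

For large $t$, the expectation of the right side is at least $\eta\epsilon(4\mathbb E\sin^2y_t-2)-2\eta^2$. The left side has bounded partial sums. Therefore

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\sin^2y_t\le\frac12+\frac\eta{2\epsilon}\le\frac34.$$

The claim follows from $\|\nabla J\|^2=\epsilon^2\cos^2y$. □

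### A.2 A periodic instance

*Proof of Theorem 3.4.* In this proof, $C$ depends only on $\rho$. Put

$$\kappa=(1-\rho)(\varphi-\varphi_*)/8,\qquad K=4/\kappa.$$

We will choose a small $\delta>0$ depending only on $\rho$ and $\varphi$, and then $\epsilon$ with $K\epsilon\le1/2$.

**Construction.** Let $W_0$ be the $2\pi$-periodic extension of $\mathbf 1_{[0,2\pi\rho)}-\rho$. A sufficiently high Fejér mean $W$ of $W_0$ is a trigonometric polynomial with mean zero, $|W|\le1$, and mean absolute distance at most $\delta/2$ from $W_0$. Let $F$ be a periodic antiderivative of $W$ with mean zero. Define

$$j_i(x,y)=F(\alpha_i)+\epsilon\sin y,\qquad \alpha_i=x+K\epsilon\cos y+2\pi i/n .$$

These functions and their Hessians are bounded independently of $s$ and $n$. Put $w_i=W(\alpha_i)$. Once $n>\deg W$, summing over the equally spaced phases gives $\sum_iw_i=0$ and $J=\epsilon\sin y$. Moreover,

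$$h_i=\big(w_i,\ \epsilon\cos y-K\epsilon w_i\sin y\big).$$

We allow any sampled directions $d_i=\zeta_ih_i$ such that, given the history,

$$0\le\zeta_i\le2,\qquad\mathbb E\zeta_i=1,\qquad\mathbb E|\zeta_i-1|\le\delta. \tag{5}$$

The deterministic instance has $\zeta_i=1$ and takes $J_t$ to be the window average. Put $v_i=\zeta_iw_i$. Then the directions have the form required by Lemma A.1. Expectations below are conditional on $\mathcal F_{t-1}$, and all estimates are uniform in $\theta_t$.

**The two available gains.** Let $\iota_i=W_0(\alpha_i)+\rho\in\{0,1\}$. The function $|W-W_0|$ has bounded variation, so its Riemann sums converge uniformly over shifts of the grid. For large $s$ we therefore have

$$\mathbb E\|v-(\iota-\rho)\|_{\mathcal B}\le2\delta,\qquad \mathbb E|\bar\iota-\rho|\le s^{-1/2}+n^{-1}\le\delta.$$

Let $\psi(r)=\min(r/\rho,1)-r$, a $\rho^{-1}$-Lipschitz function. Then $\Gamma^*(\iota)=\psi(\bar\iota)$ and $\Gamma^*(-\iota)=\psi(1-\bar\iota)$. Since $\psi(\rho)=1-\rho$ and $\psi(1-\rho)=\varphi_*(1-\rho)$,

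$$\mathbb E|\Gamma^*(v)-(1-\rho)|+\mathbb E|\Gamma^*(-v)-\varphi_*(1-\rho)|\le C\delta. \tag{6}$$

**The sign of the reference.** We use the finite-population Berry–Esseen theorem (Höglund, 1978). For a centered population with variance $\varsigma^2$ and third absolute moment $m_3$, divide the sample sum by $\varsigma\sqrt{s(1-s/n)}$. Its Kolmogorov distance from the standard normal is then $O\big(m_3\varsigma^{-3}/\sqrt{s(1-s/n)}\big)$.

The population $(w_i)$ is centered and bounded by one. For small $\delta$ and large $s$, its variance is at least $\rho(1-\rho)/2$. Thus, for large $s$, the event $E=\{\bar w\ge\delta/\sqrt s\}$ satisfies

$$|\mathbb P(E)-1/2|\le C\delta. \tag{7}$$

**The forced bias.** The second coordinates of $\bar h$ and $d_i$ are $O(K\epsilon)$. By (3), up to a common offset,

$$u_i=\bar w\,v_i+O(K^2\epsilon^2+L\eta).$$

On $E$, divide the inequality $\Gamma_\nu(u)\ge\varphi\Gamma^*(u)-e_t$ by $\bar w$ to obtain

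$$\Gamma_\nu(v)\ge\varphi\Gamma^*(v)-\frac{\sqrt s}{\delta}\big(e_t+C(K^2\epsilon^2+L\eta)\big).$$

Outside $E$, every selector satisfies $\Gamma_\nu(v)\ge-\Gamma^*(-v)$. Since $\mathbb E\bar v=0$, equations (6) and (7) yield

$$\mathbb Ev_{\mathcal Q}\ge\tfrac12(1-\rho)(\varphi-\varphi_*)-C\delta-\frac{C\sqrt s}{\delta}(K^2\epsilon^2+L\eta)-\Delta_t,$$

where $\Delta_t=\delta^{-1}\sqrt s\,\mathbb E[e_t\mid\mathcal F_{t-1}]$.

The first term is $4\kappa$. Choose $\delta$ with $C\delta\le\kappa$. Next take $\epsilon=c_1s^{-1/4}$ and $\eta\le c/\sqrt s$, with $c_1$ and $c$ small enough that the third term has magnitude at most $2\kappa$. After decreasing $c$, we also have $\eta\le\epsilon/2$, and the shortfall hypothesis bounds the unconditional mean of $\Delta_t$ by $\kappa/4$. Lemma A.1 proves the claim.

**Realization by GRPO.** Give each prompt one correct and one incorrect response, and let $p(\theta)$ be its success probability. Let $\hat p$ be the fraction of correct responses in a group of size $G$. With stabilizer $\epsilon_A>0$, the on-policy GRPO direction is

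$$\frac{\omega(\hat p)}{p(1-p)}\nabla p,\qquad \omega(r)=\frac{r(1-r)}{\sqrt{r(1-r)}+\epsilon_A}.$$

Its mean is $\nabla\Psi(p)$, where $\Psi(1/2)=0$ and $\Psi'(p)=\mathbb E_p\omega(\hat p)/(p(1-p))$. This potential representation is known; see Davis & Recht (2025). The sampled direction equals its mean times $\zeta=\omega(\hat p)/\mathbb E_p\omega(\hat p)$.

For $p\in[1/4,3/4]$ we have $\omega(p)\ge\frac34\max\omega$. On this interval, $\mathbb E_p|\omega(\hat p)-\omega(p)|\to0$ uniformly as $G\to\infty$. Hence (5) holds for a fixed $G$ depending only on $\delta$ and $\epsilon_A$.

The function $\Psi$ is smooth with positive derivative. For a small constant $\gamma$, the policy $p_i=\Psi^{-1}(\gamma j_i)$ takes values in $[1/4,3/4]$ and realizes the rescaled instance. For small $\eta$, ratio clipping is inactive within distance $\eta$ of $\theta_t$. There the expected surrogate of prompt $i$ equals

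$$\Psi'(p_i(\theta_t))\,\big(p_i(\theta)-p_i(\theta_t)\big).$$

It has the required gradient at $\theta_t$ and a Hessian bounded independently of $s$. We include this bound in $L$ before choosing $c$. □

### A.3 A self-influence instance

*Proof of Proposition 3.6.* Put $\kappa=\varphi b/16$, $K=4/\kappa$ and $n=3\ell s$, where $\ell$ is a large integer constant. Split the pool into triples. Triple $g$ has its own coordinate $x_g$, and its members have phases $\alpha_i=x_g+2\pi r/3$ for $r=0,1,2$. For $K\epsilon\le1/2$, define

$$j_i=\sin\alpha_i+K\epsilon\cos y\cos2\alpha_i+\epsilon\sin y,\qquad d_i=h_i,\qquad v_i=\cos2\alpha_i .$$

Let $J_t$ be the window average. In every triple, $\sin\alpha_i$ and $v_i$ have mean zero, and $v_i^2$ has mean $1/2$. Thus $J=\epsilon\sin y$, the constant $L$ is absolute, and the directions have the form in Lemma A.1.

Let $\chi_i$ indicate that another member of $i$'s triple is in the window. Then $\mathbb E\|\chi\|_{\mathcal B}\le2s/n\le1/\ell$. The $x_g$-component of $h_i$ is $\cos\alpha_i+O(K\epsilon)$, and different triples share only the coordinate $y$. Using $2\cos^2\alpha_i=1+v_i$ and (3), up to a common offset,

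$$2s\,u_i=v_i+O(K\epsilon+sK^2\epsilon^2+sL\eta+\chi_i).$$

Conditionally on the history, faithfulness therefore gives

$$\mathbb Ev_{\mathcal Q}\ge\varphi\,\mathbb E\Gamma^*(v)-C(K\epsilon+sK^2\epsilon^2+sL\eta+1/\ell), \tag{8}$$

with $C$ depending only on $\rho$.

Let $a$ be a median of $v$ in the window. Applying the median split to $v$, and using $|v_i-a|\le2$, shows that

$$\Gamma^*(v)\ge\frac bs\sum_{i\in\mathcal B}|v_i-a|\ge\frac b{2s}\sum_{i\in\mathcal B}(v_i-\bar v)^2 .$$

The expected window variance is at least $1/2-1/(2s)\ge1/4$. So the first term of (8) is at least $\varphi b/8=2\kappa$. Choose $\ell$ large, $\epsilon=c_1/\sqrt s$ with $c_1$ small, and $\eta$ small. The error in (8) is then at most $\kappa$, and Lemma A.1 applies with $\Delta_t=0$. □

## B SYMMETRY OF A RANDOM WINDOW

In this appendix $C$ is absolute. For $v\in\mathbb R^k$, define

$$M(v)=\min_a\frac1k\sum_{i=1}^k|v_i-a|.$$

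This is a seminorm. For even $k$, it equals the maximum of $k^{-1}\sum_i\sigma_iv_i$ over sign vectors with $\sum_i\sigma_i=0$.

**Proposition B.1** (Dimension-free symmetry)**.** *Fix vectors $d_1,\dots,d_n,h_1,\dots,h_n$ in a Euclidean unit ball. Let $\mathcal B$ be a uniform $s$-subset, with $s$ even and $n\ge2s$. Put $\mu=n^{-1}\sum_ih_i$, $\xi=\bar h-\mu$ and $N(z)=M\big((\langle d_i,z\rangle)_{i\in\mathcal B}\big)$. Then*

$$|\mathbb EN(\mu+\xi)-\mathbb EN(\mu-\xi)|\le C\log^3s/s .$$

We decompose $N$ into functions of $k$ prompts at dyadic scales. At scale $k$, the Lipschitz constant is $O(k^{-1/2})$, and reflecting the noise costs about $\sqrt k/s$ per unit of Lipschitz constant. The dependence on $k$ therefore cancels.

### B.1 Subsampling the median

**Lemma B.2.** *Let $k$ be even, and let $l\le k$ be even or equal to one. For a uniform $l$-subset $S$ of the coordinates, the function $f_{k,l}(v)=M(v)-\mathbb E_SM(v_S)$ is $l^{-1/2}$-Lipschitz on $(\mathbb R^k,\|\cdot\|_\infty)$.*

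*Proof.* The function is continuous, and it is linear on each cone on which the coordinate order is fixed. On such a cone, let $\sigma$ be $1$ on the upper half and $-1$ on the lower half. The coefficients of $M$ are $\sigma_i/k$. Those of $\mathbb E_SM(v_S)$ have magnitude at most $\mathbb P(i\in S)/l=1/k$. Hence the $i$th coefficient of $f_{k,l}$ is zero or has sign $\sigma_i$.

Since $\sigma$ lies in the closed cone, the coefficients have $\ell_1$ norm $f_{k,l}(\sigma)$. Writing $\bar\sigma_S$ for the mean on $S$, we have $M(\sigma_S)=1-|\bar\sigma_S|$. Thus $f_{k,l}(\sigma)=\mathbb E|\bar\sigma_S|\le l^{-1/2}$. □

### B.2 Gaussian comparison

The next proof adapts the exchangeable-pair and Hermite-expansion method of Bonis (2020) and Fang & Koike (2023). Ye & Austern (2025) apply that method to scalar sampling without replacement. We use three standard facts, with $p\ge2$.

- **Hypercontractivity** (Nelson, 1973). A variable in the $r$th Gaussian chaos has $L^p$ norm at most $p^{r/2}$ times its $L^2$ norm.
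- **Hoeffding's comparison** (Hoeffding, 1963; see Gross & Nesme, 2010, for vectors). The expectation of a convex function of a sample sum is no larger without replacement than with replacement.
- **Khintchine's inequality.** For Euclidean vectors $z_j$ and independent uniform signs $\varepsilon_j$, the $L^p$ norm of $\|\sum_j\varepsilon_jz_j\|$ is at most $(p\sum_j\|z_j\|^2)^{1/2}$.

**Lemma B.3.** *Let $x_1,\dots,x_n\in[-1,1]^k$ sum to zero. Let $X$ be their sum over a uniform $m$-subset $B$, where $1\le m\le n/2$. Let $V=\operatorname{Cov}X$, and let $Z$ be standard normal in $\mathbb R^k$. If $f$ is $1$-Lipschitz in $\|\cdot\|_\infty$, then*

$$|\mathbb Ef(X)-\mathbb Ef(V^{1/2}Z)|\le C\sqrt k\,\log(2k)\log(2m).$$

*Proof.* By mollification, assume $f$ is smooth with bounded derivatives and $\|\nabla f\|_1\le1$. Take $Z$ independent of everything else.

**Interpolation.** Put $p=2+\log k$. For $t\in[0,1]$, define

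$$\tau=\sqrt{1-t},\quad V_t=tV+4kpI,\quad f_t(x)=\mathbb Ef(x+V_t^{1/2}Z),\quad g(t)=\mathbb Ef_t(\tau X).$$

The endpoints $g(0)$ and $g(1)$ differ from the two expectations in the lemma by at most $2\sqrt{kp}\,\mathbb E\|Z\|_\infty\le Cp\sqrt k$. For $0<t<1$,

$$2g'(t)=\mathbb E\langle V,\nabla^2f_t(\tau X)\rangle-\tau^{-1}\mathbb E\langle X,\nabla f_t(\tau X)\rangle. \tag{9}$$

**Exchangeable pair.** Swap a uniform member of $B$ with a uniform nonmember, and let $D$ be the resulting change in $X$. Put $\lambda=n/(m(n-m))$ and $\Sigma=n^{-1}\sum_jx_jx_j^\top$. Direct calculation gives $\mathbb E[D\mid B]=-\lambda X$ and

$$\widehat V:=\frac{\mathbb E[DD^\top\mid B]}{2\lambda}=\frac{n-2m}{2n}\sum_{j\in B}x_jx_j^\top+\frac m2\Sigma+\frac{XX^\top}n. \tag{10}$$

In particular, $\mathbb E\widehat V=V=\frac{m(n-m)}{n-1}\Sigma\succeq\frac m2\Sigma$.

Exchangeability gives $\mathbb E\langle D,\nabla f_t(\tau X)+\nabla f_t(\tau X+\tau D)\rangle=0$. Hence

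$$2\lambda\,\mathbb E\langle X,\nabla f_t(\tau X)\rangle=\mathbb E\langle D,\nabla f_t(\tau X+\tau D)-\nabla f_t(\tau X)\rangle .$$

Put $Y=V_t^{-1/2}D$, so that $\|Y\|^2\le1/p$. Apply the Gaussian shift formula to the last display, and Gaussian integration by parts to the first term of (9). This gives

$$2g'(t)=-\mathbb E\langle\nabla f(\tau X+V_t^{1/2}Z),U\rangle,$$

where

$$U=\frac1{2\lambda\tau}\mathbb E\Big[D\big(e^{\tau\langle Y,Z\rangle-\tau^2\|Y\|^2/2}-1\big)\,\Big|\,B,Z\Big]-VV_t^{-1/2}Z .$$

Therefore $2|g'(t)|\le\mathbb E\|U\|_\infty$.

**Chaos expansion.** Condition on $B$. The first chaos of the coordinate $U_\ell$ is $\langle a_\ell,Z\rangle$, where $a_\ell$ is row $\ell$ of $(\widehat V-V)V_t^{-1/2}$. There is no constant term. Put $H=\|V_t^{-1/2}\widehat VV_t^{-1/2}\|_F$, and let $(D',Y')$ be a conditionally independent copy of $(D,Y)$. For $r\ge2$, the $r$th chaos has squared $L^2$ norm

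$$\frac{\tau^{2r-2}}{4\lambda^2r!}\,\mathbb E\big[D_\ell D'_\ell\langle Y,Y'\rangle^r\mid B\big]\le\frac{4H^2}{r!\,p^{r-2}} .$$

Here we used $|D_\ell|\le2$, $|\langle Y,Y'\rangle|\le1/p$ and $\mathbb E[\langle Y,Y'\rangle^2\mid B]=4\lambda^2H^2$. By hypercontractivity, the conditional $L^p$ norm of $U_\ell$ is at most $\sqrt p\|a_\ell\|+CpH$. Since $k^{1/p}\le e$,

$$\mathbb E\|U\|_\infty\le C\sqrt p\,\mathbb E\max_\ell\|a_\ell\|+Cp\,\mathbb EH. \tag{11}$$

**Bounding $H$.** Put $y_j=V_t^{-1/2}x_j$ and $P=\sum_{j\in B}y_jy_j^\top$. Then $\|y_j\|\le1$ and $\mathbb EP\preceq(2/t)I$. Equation (10) and the inequality $XX^\top\preceq m\sum_{j\in B}x_jx_j^\top$ imply

$$0\preceq V_t^{-1/2}\widehat VV_t^{-1/2}\preceq(P+\mathbb EP)/2,$$

so $\mathbb EH\le\mathbb E\|P\|_F$. Two distinct indices belong to $B$ with probability at most $(m/n)^2$. Consequently

$$\mathbb E\|P\|_F^2\le\operatorname{tr}\mathbb EP+\|\mathbb EP\|_F^2\le6k/t^2.$$

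Also $\|P\|_F\le m$. Thus $\mathbb EH\le\min(m,\sqrt{6k}/t)$.

**Bounding the rows.** By (10), $a_\ell$ is the centered version of

$$\frac{n-2m}{2n}\sum_{j\in B}x_{j\ell}\,y_j+\frac{X_\ell}{n}V_t^{-1/2}X.$$

Since $|X_\ell|\le n/2$, the second term contributes at most $\mathbb E\|V_t^{-1/2}X\|\le\sqrt{k/t}$ to $\mathbb E\max_\ell\|a_\ell\|$.

For the first term, pass to sampling with replacement by Hoeffding's comparison, and symmetrize. Khintchine's inequality bounds its contribution by

$$2k^{1/p}\sqrt p\,(\operatorname{tr}\mathbb EP)^{1/2}\le C\sqrt{pk/t}.$$

Substituting into (11) gives

$$|g'(t)|\le Cp\Big(\sqrt{k/t}+\min(m,\sqrt k/t)\Big).$$

Its integral over $(0,1)$ is at most $Cp\sqrt k\log(2m)$. □

### B.3 Completion of the proof

*Proof of Proposition B.1.* Let $k_r=\min(2^r,s)$ for $0\le r\le\lceil\log_2s\rceil$. Since $M$ vanishes on single coordinates, telescoping gives

$$M(v)=\sum_{r\ge1}\mathbb E_{S\subset\mathcal B,\ |S|=k_r}\,f_{k_r,k_{r-1}}(v_S),\qquad v\in\mathbb R^{\mathcal B}. \tag{12}$$

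Fix one scale, and write $k=k_r$ and $f=f_{k_r,k_{r-1}}$. By Lemma B.2, $f$ is $\sqrt{2/k}$-Lipschitz.

Generate $S$ first, as a uniform $k$-subset of the pool. Then generate $\mathcal B\setminus S$ uniformly from its complement. Let $\mu'$ be the mean of $h_j$ over that complement. For $i\in S$, we have $s\langle d_i,\xi\rangle=X_i+R_i$, where

$$X_i=\sum_{j\in\mathcal B\setminus S}\langle d_i,h_j-\mu'\rangle,\qquad R_i=\frac{n-s}{n-k}\sum_{j\in S}\langle d_i,h_j-\mu\rangle .$$

To bound $R$, list $S$ in random order and condition on the prompt $i$ in one position. Its own term has magnitude at most $2$. The other terms are sampled without replacement from numbers in $[-2,2]$, and their sum has conditional mean of magnitude at most $2$. Hoeffding's inequality gives $\mathbb P(|R_i|>4+x)\le2e^{-x^2/(8k)}$. A union bound over the $k$ positions yields

$$\mathbb E\|R\|_\infty\le C\sqrt{k\log(2k)}.$$

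If $k=s$, then $X=0$. Otherwise, given $S$, the vector $X/2$ satisfies Lemma B.3 with population size $n-k$ and $m=s-k\le(n-k)/2$. Put $a=(\langle d_i,\mu\rangle)_{i\in S}$. A centered Gaussian is symmetric, so two applications of that lemma give

$$\big|\mathbb E[f(a+X/s)-f(a-X/s)\mid S]\big|\le\frac C{s\sqrt k}\cdot\sqrt k\log^2s .$$

Restoring $R$ changes the unconditional difference by at most $C\sqrt{\log s}/s$. Summing over the $O(\log s)$ scales in (12) proves the proposition. □

## C PROOFS OF THE UPPER BOUNDS AND CONSEQUENCES

### C.1 Expected ascent

*Proof of Theorem 3.7.* Put $A=q^{-1}\sum_{i\in\mathcal B}\nu_id_i$. Conditionally on the history, smoothness gives

$$\mathbb EJ(\theta_{t+1})\ge J(\theta_t)+\eta\,\mathbb E\langle\mu,A\rangle-L\eta^2/2. \tag{13}$$

Moreover, $\mathbb E\bar d=\mu$ and $\mathbb E\|\xi\|\le s^{-1/2}$.

Suppose first that $\Gamma_\nu(u)\ge0$. The coefficients in (4) have total absolute value at most $2$, so (3) implies $\langle\bar h,A-\bar d\rangle\ge-4L\eta$. Since $\|A-\bar d\|\le2$,

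$$\mathbb E\langle\mu,A\rangle\ge\|\mu\|^2-2/\sqrt s-4L\eta.$$

Substitution into (13) and summation prove the first claim.

For median selection, $\Gamma_\nu(u)=bM(u)$. Every feasible inclusion vector satisfies $|\nu_i/\rho-1|\le\max(\rho,1-\rho)/\rho=b/\varphi_*$. Subtracting a median in (4) gives $\Gamma^*(u)\le bM(u)/\varphi_*$. This proves $\varphi_*$-faithfulness.

Now $A-\bar d=bw$, where $w=s^{-1}\sum_i\sigma_id_i$. With $N$ as in Proposition B.1, equation (3) gives $\langle w,\bar h\rangle\ge N(\bar h)-4L\eta$. The maximum formula for $M$ gives $\langle w,\xi\rangle\le N(\xi)$. Hence

$$\langle w,\mu\rangle\ge N(\mu+\xi)-N(\xi)-4L\eta .$$

For each window, $N$ is a seminorm, so

$$N(\mu+\xi)+N(\mu-\xi)\ge2\max\{N(\mu),N(\xi)\}.$$

The window is independent of the sampled directions, so Proposition B.1 applies conditionally on them. Since $b\le1$, we obtain

$$\mathbb E\langle\mu,A\rangle\ge\|\mu\|^2+b\,\mathbb E\big(N(\mu)-N(\xi)\big)_+-\frac{C\log^3s}{s}-4L\eta .$$

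The second term is the benefit of selection when the signal exceeds the window noise. Dropping it and summing (13) proves the second claim. □

### C.2 The threshold and the estimation limit

*Proof of Theorem 3.3.* Exact top-$q$ selection is $1$-faithful. For $\varphi>\varphi_*$, combine Theorem 3.4 with the first part of Theorem 3.7. For $\varphi\le\varphi_*$, combine Proposition 3.6 with the second part. Finally, $\varphi_*<1$ exactly when $\rho\ne1/2$, and at $\rho=1/2$ exact top-$q$ selection is median selection. □

*Proof of Corollary 3.5.* Put $r=\hat u-u$, and let $\nu$ select the top $q$ by $\hat u$. The Lipschitz property following (4) gives

$$\Gamma^*(u)-\Gamma_\nu(u)\le\frac2\rho\|r-\bar r\|_{\mathcal B}\le\frac{2}{\rho\,s(s-1)}\sum_{z\ne z'}|r_z-r_{z'}|.$$

Thus (1) implies $\mathbb Ee_t\le2c/(\rho\sqrt s)$ with $\varphi=1$. For small $c$, Theorem 3.4 proves the lower bound.

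For $\hat u_i=\langle\mu,d_i\rangle$, equation (3) bounds the pairwise error by $2\mathbb E\|\xi\|+4L\eta\le2/\sqrt s+4L\eta$. Top-$q$ selection by this score satisfies $\langle\mu,A\rangle\ge\langle\mu,\bar d\rangle$. Summing (13) shows that its floor is zero. □
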